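\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\O{\Omega}
\def\cT{\mathcal{T}}
\def\cE{\mathcal{E}}

\begin{document}
\title{A Short Error Analysis of the Crouzeix--Raviart Method for Dirichlet Boundary Control, and the Need for a Mesh Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This article concerns the box-constrained Dirichlet boundary control problem for the Laplace equation on a convex polygon, discretized with Crouzeix--Raviart states and piecewise constant controls. For shape-regular meshes and square integrable desired states, a short argument bounds the $L_2$ error of the control by $Ch\,h_\Gamma^{-1/2}$, where $h$ is the mesh size and $h_\Gamma$ is the length of the shortest boundary edge. If $h_\Gamma$ is comparable to $h$, as on quasi-uniform meshes, this is the $O(h^{1/2-\epsilon})$ estimate of Chowdhury and Shallu with $\epsilon=0$. A separate counterexample shows that their estimate is false under shape regularity alone.
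\end{abstract}

\section{Introduction}

Let $\O\subset\mathbb{R}^2$ be a bounded convex polygon with boundary $\Gamma$. Let $y_d\in L_2(\O)$, $\alpha>0$ and $u_a<0<u_b$ be given, and put $U_{ad}:=\{u\in L_2(\Gamma):u_a\le u\le u_b \text{ a.e.}\}$. The problem is to minimize
\begin{equation}\label{cost}
J(y,u):=\frac12\|y-y_d\|^2+\frac{\alpha}{2}\|u\|_\Gamma^2
\end{equation}
over $(y,u)\in L_2(\O)\times U_{ad}$, where $-\Delta y=0$ in $\O$ and $y=u$ on $\Gamma$ in the ultra weak sense:
\begin{equation}\label{state}
(y,\Delta z)=\langle u,\partial_n z\rangle\qquad\forall\, z\in X:=H^2(\O)\cap H^1_0(\O).
\end{equation}
Here $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L_2(\O)$, while $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\Gamma$ refer to $L_2(\Gamma)$.

Chowdhury and Shallu \cite{CS} approximate the state by Crouzeix--Raviart (CR) elements and the control by piecewise constants. Their main result \cite[Theorem 5.1]{CS} asserts that the exact and discrete optimal controls satisfy
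\begin{equation}\label{claim}
\|\bar u-\bar u_h\|_\Gamma\le Ch^{1/2-\epsilon}\qquad\text{for every }\epsilon>0.
\end{equation}
Their argument passes through a discrete adjoint state, the $H^{1/2}(\Gamma)$ regularity of $\bar u$, estimates of harmonic liftings in $W^{1,q}$ with $q<2$, and norms of the adjoint state in $W^{2,q}$ with $q>2$. An earlier analysis by Chowdhury and Garg \cite{CG} uses an enrichment operator and an odd number of boundary edges.

None of these tools is needed. Theorem \ref{main} shows that on every shape-regular mesh
\begin{equation}\label{result}
\|\bar u-\bar u_h\|_\Gamma\le \frac{C}{\alpha}\,h\,h_\Gamma^{-1/2}\,\|y_d\|,
\end{equation}
where $h_\Gamma$ is the length of the shortest boundary edge. The proof has two steps. One elementwise integration by parts bounds the distance between the exact and discrete control to state operators. Adding two variational inequalities then bounds the control error by that distance. The only estimates quoted are $H^2$ regularity and the trace and Poincar\'e inequalities.

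If $h/h_\Gamma$ is bounded, \eqref{result} gives \eqref{claim} with $\epsilon=0$. The hypotheses stated in \cite{CS} include only a minimum angle condition, although the proof of \cite[Theorem 4.2]{CS} counts $O(h^{-2})$ triangles, as for a quasi-uniform mesh. We do not prove \eqref{claim} under the angle condition alone, because it is then false: Theorem \ref{counter} gives shape-regular meshes and a fixed $y_d\in L_2(\O)$ for which it fails with $\epsilon=1/10$.

The ingredients of the proof have precedents. Duality estimates for conforming elements with $L_2$ boundary data are found in Berggren \cite{Be}, May, Rannacher and Vexler \cite{MRV}, and Apel, Nicaise and Pfefferer \cite{ANP}. Our identity \eqref{identity} combines this duality with the classical consistency argument of Crouzeix and Raviart \cite{CR}. Pfefferer and Vexler \cite{PV} use a conforming counterpart of it. For Raviart--Thomas elements, Gong and Yan \cite{GY} study the control problem. Gao, Huang and Xie \cite{GHX} obtain the order $h^{1/2}$ for the state equation with those elements, on convex domains and quasi-uniform meshes, by regularizing the data. Testing the discrete problem with the exact control is the idea of Hinze's variational discretization \cite{Hi}, applied to Dirichlet control in \cite{DGH}. What shortens the analysis here is that the scheme of \cite{CS} is already such a discretization, and that the CR element accepts $L_2$ data without regularization.

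Sections 2 and 3 set up the continuous and discrete problems. Section 4 contains the operator estimate and Section 5 the main theorem. Section 6 gives the counterexample, which plays no part in the proof of the main theorem.

\section{Continuous Problem}

Since $\O$ is convex, for each $f\in L_2(\O)$ there is a unique $z_f\in X$ with $-\Delta z_f=f$, and
\begin{equation}\label{reg}
\|z_f\|_{H^2(\O)}\le C\|f\|;
\end{equation}
see \cite[Theorem 3.2.1.2]{Gr}. Thus \eqref{state} says that $y=Su$, where
\begin{equation}\label{S}
(Su,f)=-\langle u,\partial_n z_f\rangle\qquad\forall\, f\in L_2(\O).
\end{equation}
By \eqref{reg} and the trace inequality, this defines a bounded linear operator $S:L_2(\Gamma)\to L_2(\O)$.

\subsection{Optimality Condition}
The functional $j(u):=J(Su,u)$ is continuous and strongly convex, so it has a unique minimizer $\bar u$ in $U_{ad}$. With $\bar y:=S\bar u$, the minimizer is characterized by
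\begin{equation}\label{vi}
(\bar y-y_d,S(u-\bar u))+\alpha\langle\bar u,u-\bar u\rangle\ge0\qquad\forall\, u\in U_{ad}.
\end{equation}
Since $0\in U_{ad}$, we have $j(\bar u)\le j(0)$, that is,
\begin{equation}\label{apriori}
\|\bar y-y_d\|^2+\alpha\|\bar u\|_\Gamma^2\le\|y_d\|^2.
\end{equation}

\section{Discretization}

\subsection{Preliminaries}
Let $\cT_h$ be a conforming triangulation of $\O$ whose angles are at least $\rho>0$. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $\O$ and $\rho$. The following notation is used.
\begin{itemize}
\item $h_T$ is the diameter of $T\in\cT_h$, and $h:=\max_T h_T$.
\item $\cE_h^b$ is the set of boundary edges, and $h_\Gamma:=\min_{e\in\cE_h^b}|e|$.
\item $m_e$ is the midpoint of an edge $e$, and $P_0$ replaces a function on each edge by its mean over that edge.
\item $V_h$ is the space of piecewise affine functions that are continuous at the midpoints of the interior edges. Its subspace $V_h^0$ consists of those that vanish at the midpoints of the boundary edges.
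\item $\phi_e\in V_h$ equals $1$ at $m_e$ and $0$ at all other midpoints.
\item $a_{pw}(v,w):=\sum_T\int_T\nabla v\cdot\nabla w\,dx$, and $\|v\|_h^2:=a_{pw}(v,v)$ is the \emph{energy} of $v$.
\end{itemize}
For an edge $e$ of $T$ and for $v\in H^1(T)$,
\begin{equation}\label{local}
\|\nabla\phi_e\|_{L_2(T)}^2=\frac{|e|^2}{|T|}\lesssim1,\qquad
\|v-P_0v\|_{L_2(\partial T)}\lesssim h_T^{1/2}\|\nabla v\|_{L_2(T)}.
\end{equation}
For the second bound, replace $P_0v$ by the mean of $v$ over $T$, which can only increase the left side, and use the scaled trace and Poincar\'e inequalities.

For $z\in H^1_0(\O)$, let $I_{CR}z\in V_h^0$ have the same edge means as $z$. The divergence theorem gives $\int_T\nabla(z-I_{CR}z)\,dx=0$ for each $T$, so that
\begin{equation}\label{orth}
a_{pw}(z,v_h)=a_{pw}(I_{CR}z,v_h)\qquad\forall\, v_h\in V_h.
\end{equation}

\subsection{Discrete Control Problem}
For $u\in L_2(\Gamma)$, define $S_hu\in V_h$ by
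\begin{equation}\label{Sh}
a_{pw}(S_hu,v_h)=0\quad\forall\, v_h\in V_h^0,\qquad \int_eS_hu\,ds=\int_eu\,ds\quad\forall\, e\in\cE_h^b.
\end{equation}
Equivalently, $S_hu$ is the function of least energy in $V_h$ with these boundary means. Let $U_{h,ad}$ consist of the edgewise constant members of $U_{ad}$. As in \cite{CS}, the discrete optimal control $\bar u_h$ is the unique minimizer of $j_h(u):=J(S_hu,u)$ over $U_{h,ad}$, and $\bar y_h:=S_h\bar u_h$.

If $u\in U_{ad}$, then $P_0u\in U_{h,ad}$, $S_hP_0u=S_hu$ and $\|P_0u\|_\Gamma\le\|u\|_\Gamma$. Hence $j_h(\bar u_h)\le j_h(P_0u)\le j_h(u)$. So $\bar u_h$ minimizes $j_h$ over the whole of $U_{ad}$, and
\begin{equation}\label{dvi}
(\bar y_h-y_d,S_h(u-\bar u_h))+\alpha\langle\bar u_h,u-\bar u_h\rangle\ge0\qquad\forall\, u\in U_{ad}.
\end{equation}

\section{An Auxiliary Result}

\begin{theorem}\label{operator}
For every $u\in L_2(\Gamma)$,
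\[
\|Su-S_hu\|\lesssim h\,h_\Gamma^{-1/2}\|u\|_\Gamma .
\]
\end{theorem}

\begin{proof}
Put $w:=S_hu$ and $u_e:=P_0u|_e$. The function $\sum_{e\in\cE_h^b}u_e\phi_e$ has the same boundary means as $w$. By the minimality of $w$ and \eqref{local},
\begin{equation}\label{energy}
\|w\|_h^2\le\Big\|\sum_{e\in\cE_h^b}u_e\phi_e\Big\|_h^2\lesssim\sum_{e\in\cE_h^b}u_e^2\le h_\Gamma^{-1}\|u\|_\Gamma^2 .
\end{equation}

Let $f\in L_2(\O)$ and $z:=z_f$. On each $\partial T$, let $g$ be the outward normal derivative of $z$. By \eqref{orth} and \eqref{Sh}, $a_{pw}(z,w)=0$. Green's formula on each triangle and \eqref{S} therefore give
\[
(Su-w,f)=\sum_T\int_{\partial T}g\,w\,ds-\int_\Gamma g\,u\,ds .
\]
The right side vanishes if $g$ is replaced by $P_0g$. Indeed, on an interior edge the two values of $g$ are opposite and the two means of $w$ agree, while on a boundary edge $w$ and $u$ have the same mean. Since also $g-P_0g$ has mean zero on each edge,
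\begin{equation}\label{identity}
(Su-w,f)=\sum_T\int_{\partial T}(g-P_0g)(w-P_0w)\,ds-\int_\Gamma(g-P_0g)\,u\,ds .
\end{equation}
Apply \eqref{local} to $w$ and to the components of $\nabla z$. With the Cauchy--Schwarz inequality, \eqref{reg}, \eqref{energy} and $h_\Gamma\le h$, we obtain
\[
|(Su-w,f)|\lesssim\big(h\|w\|_h+h^{1/2}\|u\|_\Gamma\big)|z|_{H^2(\O)}\lesssim h\,h_\Gamma^{-1/2}\|u\|_\Gamma\|f\| .
\]
Now take $f=Su-w$.
\end{proof}

\section{Error Estimate for the Optimal Control}

\begin{theorem}\label{main}
Let $\O$ be a bounded convex polygon, let $y_d\in L_2(\O)$, and let all angles of $\cT_h$ be at least $\rho$. Then
\[
\alpha\|\bar u-\bar u_h\|_\Gamma+\alpha^{1/2}\|\bar y-\bar y_h\|\le C\,h\,h_\Gamma^{-1/2}\|y_d\|,
\]
where $C$ depends only on $\O$ and $\rho$. In particular, if $h\le\sigma h_\Gamma$, then
\[
\|\bar u-\bar u_h\|_\Gamma\le C\sigma^{1/2}\alpha^{-1}h^{1/2}\|y_d\| .
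\]
\end{theorem}

\begin{proof}
Put $\delta_u:=\bar u-\bar u_h$, $\delta_y:=\bar y-\bar y_h$ and $D:=S-S_h$. Take $u=\bar u_h$ in \eqref{vi} and $u=\bar u$ in \eqref{dvi}, and add:
\[
\alpha\|\delta_u\|_\Gamma^2\le(\bar y_h-y_d,S_h\delta_u)-(\bar y-y_d,S\delta_u)
=-(\delta_y,S_h\delta_u)-(\bar y-y_d,D\delta_u).
\]
Insert $S_h\delta_u=\delta_y-D\bar u$. Let $\|D\|$ be the operator norm from $L_2(\Gamma)$ to $L_2(\O)$. The Cauchy--Schwarz inequality and \eqref{apriori} give
\begin{align*}
\alpha\|\delta_u\|_\Gamma^2+\|\delta_y\|^2
&\le\|D\|\big(\|\bar u\|_\Gamma\|\delta_y\|+\|\bar y-y_d\|\,\|\delta_u\|_\Gamma\big)\\
&\le\alpha^{-1/2}\|D\|\,\|y_d\|\big(\alpha\|\delta_u\|_\Gamma^2+\|\delta_y\|^2\big)^{1/2}.
\end{align*}
By Theorem \ref{operator}, $\|D\|\lesssim h\,h_\Gamma^{-1/2}$, and the result follows.
\end{proof}

\begin{remark}
No lower bound on the size of the interior triangles is required. The estimate \eqref{claim} follows whenever $h/h_\Gamma=O(h^{-\delta})$ for every $\delta>0$. The quantity $h_\Gamma$ is absent from \cite{CS}, where the lifting bound in \eqref{energy} is used without the factor $h_\Gamma^{-1}$; see \cite[(4.19)]{CS}. Taking for $u$ the indicator function of a shortest boundary edge shows that this factor is needed there.
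\end{remark}

\section{A Counterexample on Graded Meshes}

\begin{theorem}\label{counter}
Let $\O=(0,1)^2$, $\alpha>0$ and $u_a<0<u_b$. There exist $\rho>0$, a sequence of conforming triangulations with angles at least $\rho$ and $h\to0$, and a function $y_d\in L_2(\O)$ such that
\[
\limsup_{h\to0}\,h^{-2/5}\|\bar u-\bar u_h\|_\Gamma=\infty .
\]
\end{theorem}

A function in $V_h^0$ need not be small at a boundary vertex. We refine towards such vertices in a way that makes discrete harmonic functions decay much more slowly than the distance to the vertex. Their normal derivatives are then large.

\subsection{The Triangulations}
For an integer $L\ge3$, let $r:=2^{-L}$ and
\[
K:=\{x: x_1,x_2\ge0,\ r\le x_1+x_2\le1\}.
\]
Put $A_0:=(1,0)$, $A_L:=(r,0)$ and $A_j:=2^{-j}(\frac34,\frac14)$ for $0<j<L$. Let $B_j$ be the mirror image of $A_j$ in the line $x_1=x_2$. Cut each trapezoid $A_jB_jB_{j+1}A_{j+1}$, $0\le j<L$, along $A_jB_{j+1}$. Fill the rest of $K$ with the triangles $A_0A_jA_{j+1}$ and $B_0B_jB_{j+1}$, $0<j<L$. In this triangulation each of the four sides of $K$ is a single edge.

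Let $Q(s,t)$ be the least energy of a CR function on $K$ with midpoint values $s$ on $A_0B_0$, $t$ on $A_LB_L$, and $0$ on the other two sides.

\begin{lemma}\label{ring}
With $\beta:=4/(1-r^2)$ and some $\kappa=\kappa(L)\ge0$,
\[
Q(s,t)=\beta(s-rt)^2+\kappa(s+t)^2 .
\]
If $L$ is large enough, then $\kappa>\beta r$ and
\begin{equation}\label{Lambda}
\Lambda:=2+\frac{\beta(1+r)^2}{\kappa-\beta r}\le r^{-1/4}-1 .
\end{equation}
\end{lemma}

\begin{proof}
By the divergence theorem, the piecewise gradient of every competitor $v$ has the mean value $G=(s-rt)(1,1)/|K|$. As $|K|=(1-r^2)/2$, the energy of $v$ equals
\[
\beta(s-rt)^2+\|\nabla v-G\|_{L_2(K)}^2 .
\]
The minimum of the last term is a nonnegative quadratic form in $(s,t)$. It vanishes at $(1-r,r-1)$, as the affine function $2x_1+2x_2-1-r$ shows. Hence it has the form $\kappa(s+t)^2$.

The $2L$ triangles inside the trapezoids form a chain from $A_0B_0$ to $A_LB_L$ in which neighbours share an edge. They have at most six shapes, independent of $L$. On each of them, two midpoint values of $v$ therefore differ by at most an absolute constant times $\|\nabla v\|_{L_2(T)}$. Summing along the chain and using the Cauchy--Schwarz inequality, we find
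\[
\beta r^2+\kappa=Q(0,1)\ge c/L
\]
with an absolute constant $c>0$. Since $r=2^{-L}$, it follows that $\kappa-\beta r\ge c/(2L)$ for large $L$. Thus $\Lambda=O(L)$, whereas $r^{-1/4}=2^{L/4}$.
\end{proof}

Fix such an $L$. For an integer $N\ge2$, put $H:=r^{2N}$, so that $1/H$ is an integer. Triangulate the strip $\Sigma:=(0,H)\times(0,1)$ by
\begin{itemize}
\item the dilated copies $Hr^kK$, $0\le k<N$, of the triangulated set $K$;
\item the triangle $T_*$ with vertices $(0,0)$, $(Hr^N,0)$, $(0,Hr^N)$;
\item the triangle $HT'$, where $T'$ has vertices $(1,0)$, $(1,1)$, $(0,1)$;
\item the remaining squares of side $H$, each cut along a diagonal.
\end{itemize}
Repeated reflection in the lines $x_1=jH$ gives a conforming triangulation of $\O$. Its triangles have finitely many shapes, independent of $N$, and this fixes $\rho$. We have $h=\sqrt2H$ and $h_\Gamma=Hr^N=H^{3/2}$. Let $\gamma_N\subset\Gamma$ be the union of the bottom edges of the $1/H$ copies of $T_*$. Its length is $H^{1/2}$.

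\subsection{The Lower Bound}
Let $S^*$ and $S_h^*$ denote the $L_2$ adjoints of $S$ and $S_h$.

\begin{lemma}\label{bad}
On these meshes there are functions $f_N\in L_2(\O)$ such that
\[
\sup_N\|f_N\|<\infty,\qquad S^*f_N=0,\qquad |S_h^*f_N|\ge H^{1/8}\ \text{ on }\gamma_N .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a slowly decaying function.}
Let $V_h^0(\Sigma)$ be the CR space on $\Sigma$ with zero midpoint values on $\partial\Sigma$. Let $E_k$ be the edge from $(Hr^k,0)$ to $(0,Hr^k)$. Let $\zeta\in V_h^0(\Sigma)$ have the least energy $\theta$ subject to $\zeta(m_{E_0})=1$. Then $\theta\le\|\phi_{E_0}\|_h^2\lesssim1$ and, with integration over $\Sigma$,
\begin{equation}\label{green}
a_{pw}(\zeta,v)=\theta\,v(m_{E_0})\qquad\forall\, v\in V_h^0(\Sigma).
\end{equation}
Put $b_k:=\zeta(m_{E_k})$. The energy is invariant under dilations, and $T_*$ contributes $4b_N^2$ to it by \eqref{local}. Hence $b_1,\dots,b_N$ minimize $\sum_{k=0}^{N-1}Q(b_k,b_{k+1})+4b_N^2$. Differentiation gives
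\[
b_{k-1}=-\Lambda b_k-b_{k+1}\quad(0<k<N),\qquad
b_{N-1}=-\frac{\beta r^2+\kappa+4}{\kappa-\beta r}\,b_N .
\]
The last fraction is at most $\Lambda$, because $\beta\ge4$. By induction, $1=|b_0|\le(\Lambda+1)^N|b_N|$. So \eqref{Lambda} gives
\begin{equation}\label{slow}
|b_N|\ge r^{N/4}=H^{1/8}.
\end{equation}

\emph{Step 2: a source orthogonal to harmonic functions.}
Let $\omega$ be the interior of $K\cup T'$, and let $\mathcal H$ be the closed subspace of harmonic functions in $L_2(\omega)$. Let $Y$ be the space of CR functions on $\omega$ that vanish at the midpoints $(\frac{1+r}2,0)$, $(0,\frac{1+r}2)$ and $(1,\frac12)$. A member of $Y\cap\mathcal H$ is affine by analyticity, and hence zero, since these points are not collinear. The orthogonal projection onto $\mathcal H^\perp$ is thus injective on the finite-dimensional space $Y$. Consequently there is $F\in\mathcal H^\perp$, independent of $N$, with
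\[
\int_\omega Fv\,dx=v(\tfrac12,\tfrac12)\qquad\forall\, v\in Y.
\]
Set $f_N(x):=\theta H^{-1/2}F(x/H)$ on $H\omega$ and $f_N:=0$ on the rest of $\Sigma$. Extend $f_N$ and $z_h:=H^{3/2}\zeta$ to $\O$ by odd reflections. Then $\|f_N\|=\theta\|F\|_{L_2(\omega)}$ is bounded in $N$. Every $Su$ is harmonic in $\O$, by \eqref{state} and Weyl's lemma, so $S^*f_N=0$. Moreover $z_h\in V_h^0$ and
\begin{equation}\label{zh}
a_{pw}(z_h,v)=(f_N,v)\qquad\forall\, v\in V_h^0 .
\end{equation}
For $v=\phi_e$ with $e$ inside a strip, this is \eqref{green} together with the choice of $F$. For $e$ on a line of reflection, both sides vanish by symmetry.

\emph{Step 3: the values on $\gamma_N$.}
Let $e\subset\gamma_N$ be an edge and $\chi_e$ its indicator function. Then $S_h\chi_e-\phi_e\in V_h^0$, and $f_N=0$ on the support of $\phi_e$. By \eqref{zh} and \eqref{Sh},
\[
\langle S_h^*f_N,\chi_e\rangle=a_{pw}(z_h,S_h\chi_e-\phi_e)=-a_{pw}(z_h,\phi_e)=-|e|\,\partial_nz_h|_e .
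\]
The function $S_h^*f_N$ is edgewise constant, because $S_h=S_hP_0$. On $T_*$ we have $z_h=b_N(2x_1+2x_2-H^{3/2})$. Hence $|S_h^*f_N|=2|b_N|$ on $\gamma_N$, and \eqref{slow} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{counter}]
Let $Z:=\ker S^*$, a closed subspace of $L_2(\O)$. For $y_d\in Z$, \eqref{vi} shows that $\bar u=0$. Let $\Pi$ be the pointwise projection onto $[u_a,u_b]$. Then \eqref{dvi} reads
\[
\bar u_h=\Pi\big(\alpha^{-1}S_h^*(y_d-S_h\bar u_h)\big).
\]
Since $\Pi$ is $1$-Lipschitz,
\[
\Phi_N(y_d):=\|\Pi(\alpha^{-1}S_h^*y_d)\|_\Gamma\le\big(1+\alpha^{-1}\|S_h\|^2\big)\|\bar u-\bar u_h\|_\Gamma .
\]
By Theorem \ref{operator}, $\|S-S_h\|\lesssim H^{1/4}$, so $\|S_h\|$ is bounded in $N$.

Suppose that no $y_d\in Z$ has the asserted property. Then $Z$ is the union of the closed sets
\[
\{g\in Z:\Phi_N(g)\le MH^{2/5}\text{ for all }N\},\qquad M\in\mathbb N .
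\]
By Baire's theorem, one of them contains a ball of $Z$. Thus there are $g\in Z$, $\tau>0$ and $M$ such that $\Phi_N(g\pm\tau f_N)\le MH^{2/5}$ for all $N$. At each point of $\gamma_N$, one of the two numbers $|S_h^*(g\pm\tau f_N)|$ is at least $\tau H^{1/8}$, by Lemma \ref{bad}. For large $N$ we have $\alpha^{-1}\tau H^{1/8}\le\min\{-u_a,u_b\}$, and therefore
\[
2M^2H^{4/5}\ge\Phi_N(g+\tau f_N)^2+\Phi_N(g-\tau f_N)^2\ge\alpha^{-2}\tau^2H^{1/4}|\gamma_N|=\alpha^{-2}\tau^2H^{3/4}.
\]
This is impossible as $H\to0$.
\end{proof}

\begin{remark}
In this example $\rho$ is fixed but small, and $y_d$ is only known to be square integrable. We do not decide whether a large minimum angle or a smoother $y_d$ could replace the condition on $h_\Gamma$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ANP} T. Apel, S. Nicaise and J. Pfefferer, \emph{Discretization of the Poisson equation with non-smooth data and emphasis on non-convex domains}, arXiv:1505.01229, 2015.

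\bibitem{Be} M. Berggren, \emph{Approximations of very weak solutions to boundary-value problems}, SIAM J. Numer. Anal. 42 (2004), 860--877.

\bibitem{CG} S. Chowdhury and D. Garg, \emph{Non-conforming finite element method for constrained Dirichlet boundary control problem}, arXiv:2402.06507, 2024.

\bibitem{CS} S. Chowdhury and Shallu, \emph{Crouzeix--Raviart finite element approximation of Dirichlet boundary control problems with piecewise constant controls}, arXiv:2604.17315, 2026.

\bibitem{CR} M. Crouzeix and P.-A. Raviart, \emph{Conforming and nonconforming finite element methods for solving the stationary Stokes equations I}, RAIRO 7 (1973), no. R-3, 33--75.

\bibitem{DGH} K. Deckelnick, A. G\"unther and M. Hinze, \emph{Finite element approximation of Dirichlet boundary control for elliptic PDEs on two- and three-dimensional curved domains}, SIAM J. Control Optim. 48 (2009), 2798--2819.

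\bibitem{GHX} H. Gao, Y. Huang and W. Xie, \emph{Analysis of a mixed finite element method for Poisson's equation with rough boundary data}, arXiv:2507.00697, 2025.

\bibitem{GY} W. Gong and N. Yan, \emph{Mixed finite element method for Dirichlet boundary control problem governed by elliptic PDEs}, SIAM J. Control Optim. 49 (2011), 984--1014.

\bibitem{Gr} P. Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman, Boston, 1985.

\bibitem{Hi} M. Hinze, \emph{A variational discretization concept in control constrained optimization: the linear-quadratic case}, Comput. Optim. Appl. 30 (2005), 45--61.

\bibitem{MRV} S. May, R. Rannacher and B. Vexler, \emph{Error analysis for a finite element approximation of elliptic Dirichlet boundary control problems}, SIAM J. Control Optim. 51 (2013), 2585--2611.

\bibitem{PV} J. Pfefferer and B. Vexler, \emph{Numerical analysis for Dirichlet optimal control problems on convex polyhedral domains}, arXiv:2401.02399, 2024.

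\end{thebibliography}
\end{document}
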